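# Stochastic projected gradient methods for nonconvex smooth optimization: the complexity of every schedule and the need for warm restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the plain stochastic projected gradient (SPG) method for a function with upper curvature $L$ and lower curvature $l$ on a convex compact set. For every predetermined sequence of short stepsizes and batch sizes, we give a formula for the worst-case projected gradient of the best iterate that is tight up to one logarithmic factor. We then show that no monotone schedule improves on the known sample complexity $LlD^2\sigma^2/\epsilon^4$. Warm restarts do improve it. The gain is of order exactly $(L/l)^{1/2}$ for linear decay and $(L/l)^{2/3}$ for cosine decay. For geometric decay it is $L/l$ up to logarithms, which is best possible. Finally, one parameter-free restart schedule is nearly optimal for all curvatures at once, whereas no monotone schedule has this property, even if it is randomized.

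## 1 Introduction

Many nonconvex models combine a badly conditioned convex loss with a mildly nonconvex regularizer. To describe them, consider
$$f^*:=\min_{x\in X}f(x),\tag{1.1}$$
where $X$ is convex and compact with diameter at most $D$. The function $f$ is continuously differentiable, with upper curvature $L>0$ and lower curvature $l\in[0,L]$. That is, for all $x,y\in X$,
$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|,\qquad f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle-\tfrac l2\|x-y\|^2.\tag{1.2}$$
We observe stochastic gradients $\mathcal G(x,\xi)$, with i.i.d. samples $\xi$, such that
$$\mathbb E\,\mathcal G(x,\xi)=\nabla f(x),\qquad \mathbb E\|\mathcal G(x,\xi)-\nabla f(x)\|^2\le\sigma^2.\tag{1.3}$$
The goal is a point whose projected gradient $g$ satisfies $\mathbb E\|g\|^2\le\epsilon^2$.

Let $\Delta=f(x_0)-f^*$. The sample complexity of stochastic gradient descent and of its projected version has leading term $L\Delta\sigma^2/\epsilon^4$ [11, 12], and this is optimal when $l=L$ [4]. Lan, Li and Xu [15] asked whether these plain methods can benefit from $l\ll L$. For SPG with a constant stepsize and growing batches, they proved the unified bound
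$$\mathcal O\Big(\frac{LD}{\epsilon}+\frac{LlD^2}{\epsilon^2}+\frac{LD\sigma^2}{\epsilon^3}+\frac{LlD^2\sigma^2}{\epsilon^4}\Big),\tag{1.4}$$
in which $lD^2$ takes the place of $\Delta$.

More elaborate methods do better. Allen-Zhu [1] obtains the leading term $l\Delta\sigma^2/\epsilon^4$ by solving a sequence of regularized problems; see also [9] for the convex case. The analysis of Davis and Drusvyatskiy [7] gives a similar dependence on $l$ for the plain method, but it bounds the gradient at a nearby point that the method does not compute. A factor $L/l$ thus separates (1.4) from what regularization achieves. This factor could be due to the analysis, to the schedule, or to SPG itself.

The choice of schedule raises a second question. Cyclic stepsizes [18] and cosine decay with warm restarts [17] are widely used. Yet for general smooth functions, the known guarantees for cosine and geometric decay are no better than those for a tuned constant stepsize [16, 19]. Drori and Shamir [8] showed that no choice of stepsizes helps when $l=L$. Geometric decay is known to help for least squares [10]. Recent work gives exact worst cases for arbitrary schedules, but for function values of convex problems [6, 13], and the optimal schedule found in [13] is decreasing. The gains from nonmonotone schedules in [2, 14] rely on exact gradients and on steps much longer than $1/L$.

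We show that the two questions have a common answer: the factor $L/l$ in (1.4) is the price of a monotone schedule, and warm restarts remove it up to logarithms.

### 1.1 Contributions and organization

Throughout, a schedule does not depend on the oracle's answers, and it is deterministic unless stated otherwise. The convex case is covered for uniformity, but our subject is the nonconvex regime $\epsilon\ll lD$.

Firstly, we bound the error of SPG under an arbitrary schedule with short steps (Theorem 1). The noise of each step is weighted by an effective curvature between $l$ and $L$, determined by the time left until the next candidate output.

Secondly, we prove that this bound is tight for every such schedule, up to a logarithmic factor, even if the best iterate is selected in hindsight (Theorem 2).

Thirdly, we compute the complexity of the standard families of schedules (Theorems 3 and 4). Put
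$$\rho=\max\{l,\epsilon/D\},\qquad \mathcal N(Q)=\frac{\rho^2D^2}{\epsilon^2}\Big(\frac L\rho+Q\,\frac{\sigma^2}{\epsilon^2}\Big).\tag{1.5}$$
The bound (1.4) is of order $\mathcal N(L/\rho)$. After optimal tuning, each family has sample complexity $\mathcal N(Q)$ with $Q$ as follows.

| Schedules with short steps | $Q$ |
|---|---|
| All monotone schedules, for $\epsilon\ll lD$ | $\Theta(L/\rho)$ |
| Linear decay with restarts | $\Theta((L/\rho)^{1/2})$ |
| Cosine decay with restarts | $\Theta((L/\rho)^{1/3})$ |
| Geometric decay with restarts | $\mathcal O(\log^2(2L/\rho))$ |
| All schedules | $\Omega(\log(2L/\rho))$ |

The restart schedules use one sample per step, with no momentum, averaging or regularization.

Fourthly, we treat unknown curvature. One fixed sequence of stepsizes attains $\mathcal N(1)$ up to logarithms on all problems (Theorem 5). In contrast, every monotone schedule, even a random one, needs about $\sqrt{L/l}$ times too many samples on either convex or weakly convex problems (Theorem 6).

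Sections 2 and 3 contain the upper and lower bounds. Section 4 compares monotone schedules with restarts, and Section 5 deals with unknown curvature.

### 1.2 Notation

Norms are Euclidean, $\Pi$ is the projection onto $X$, and $N_X$ is the normal cone. We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$. The letters $c,C$ denote positive absolute constants. Define
$$T_\eta x=\Pi(x-\eta\nabla f(x)),\qquad g(x)=L(x-T_{1/L}x),\qquad r(x)=\operatorname{dist}\big(0,\nabla f(x)+N_X(x)\big).$$
The norm of the projected gradient $g$ is within a factor of two of the criterion used for (1.4) in [15]. An *instance* is a choice of $X,f,x_0,\mathcal G$, in any finite dimension, that satisfies the assumptions above for the given $L,l,D,\sigma$.

## 2 An upper bound for every schedule

In Subsection 2.1 we state the method and prove three estimates. In Subsection 2.2 we combine them across time scales.

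### 2.1 The SPG method and basic estimates

> **Algorithm 1** (SPG). **Input:** $x_0\in X$ and a schedule of stepsizes $\eta_t>0$ and batch sizes $b_t$.
>
> **For** $t=1,\dots,k$, draw fresh samples and set
> $$x_t=\Pi\Big(x_{t-1}-\frac{\eta_t}{b_t}\sum_{j=1}^{b_t}\mathcal G(x_{t-1},\xi^t_j)\Big).$$

A step is *short* if $\eta_t\le1/(3L)$, and a schedule is short if all its steps are. The elapsed *time*, the noise of a step, and the number of samples are
$$s_t=\sum_{i\le t}\eta_i,\qquad v_t=\frac{\eta_t^2\sigma^2}{b_t},\qquad N=\sum_{t\le k}b_t.$$

In this section we assume that $X$ has nonempty interior. This loses no generality. Restricting to the affine hull of $X$, and projecting all gradients accordingly, changes neither the iterates nor $g$ and preserves (1.2) and (1.3).

**Lemma 1.** *Let $x,u\in X$ and $0<\eta\le1/L$.*

*(a) We have $\nabla f(x)-\nabla f(u)=H(x-u)$ for a symmetric matrix $H$ with $-lI\preceq H\preceq LI$.*

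*(b) If $p\in\nabla f(u)+N_X(u)$, then $u=\Pi(u-\eta\nabla f(u)+\eta p)$ and $f(x)\ge f(u)+\langle p,x-u\rangle-\frac l2\|x-u\|^2$.*

*(c) We have $\|T_\eta x-T_\eta u\|\le(1+l\eta)\|x-u\|$, $\ \|T_\eta u-u\|\le\eta\, r(u)$, and $\|g(x)\|\le r(u)+3L\|x-u\|$.*

*(d) Suppose that steps $a+1,\dots,t$ are short. Let $y_a=x_a$ and $y_i=T_{\eta_i}y_{i-1}$. Then*
$$\mathbb E\|x_t-y_t\|^2\le e^{2l(s_t-s_a)}\sum_{a<i\le t}v_i.$$

*Proof.* For interior points $x,u$, mollify $f$. By (1.2), the Hessian of the mollified function lies between $-lI$ and $LI$. Average it over the segment $[u,x]$ and pass to a convergent subsequence. Boundary points follow by one more limit. This proves (a), and hence $0\preceq I-\eta H\preceq(1+l\eta)I$.

Part (b) follows from the definition of $N_X$ and (1.2). The first two claims in (c) follow from (a), (b) and the nonexpansiveness of $\Pi$. They show that $\|g(u)\|\le r(u)$ and that $g$ is $3L$-Lipschitz, which gives the third.

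Finally, nonexpansiveness, (a) and (1.3) give $\mathbb E\|x_i-y_i\|^2\le(1+l\eta_i)^2\mathbb E\|x_{i-1}-y_{i-1}\|^2+v_i$. This implies (d). ∎

The next lemma is a discrete, weakly convex version of the regularizing estimate of Brezis [5] for convex gradient flows, in the squared form found in [3]. Its essential feature is that the coefficient of $r(u)^2$ is close to one, so that it can be applied repeatedly.

**Lemma 2.** *Let $y_0\in X$ and $y_i=T_{\eta_i}y_{i-1}$ for $i=1,\dots,n$, where the steps are short and their sum $S$ satisfies $lS\le1/4$ and $LS\ge2$. Then for every $u\in X$,*
$$r(y_n)^2\le\exp\Big(7lS+\frac2{LS}\Big)\Big(r(u)^2+\frac{\|y_0-u\|^2}{S^2}\Big).$$

*Proof.* Put $h_i=(y_{i-1}-y_i)/\eta_i$ and $p_i=h_i+\nabla f(y_i)-\nabla f(y_{i-1})$. Optimality of the projection gives $p_i\in\nabla f(y_i)+N_X(y_i)$. By Lemma 1(a), $p_i=A_ih_i$ with $0\preceq A_i\preceq(1+l\eta_i)I$. Using Lemma 1(c), we get
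$$r(y_i)\le\|p_i\|\le(1+l\eta_i)\,r(y_{i-1}),\qquad \langle p_i,h_i\rangle\ge\frac{\|p_i\|^2}{1+l\eta_i}.\tag{2.1}$$
Let $d_i=f(y_{i-1})-f(y_i)$. The usual descent inequality gives $d_i\ge\frac{\eta_i}2\|h_i\|^2$. By Lemma 1(b),
$$d_i\ge\eta_i\langle p_i,h_i\rangle-\tfrac{l\eta_i^2}2\|h_i\|^2\ge\eta_i\langle p_i,h_i\rangle-l\eta_id_i.$$
Together with (2.1), this yields
$$d_i\ge\frac{\eta_i\|p_i\|^2}{(1+l\eta_i)^2}\ge\eta_i\mu^2,\qquad\text{where }\mu=e^{-lS}r(y_n).$$
Write $R=\|y_n-u\|$. Summing the last inequality and applying Lemma 1(b) at $u$, we obtain
$$f(y_i)-f(u)\ge\mu^2\sum_{j>i}\eta_j-r(u)R-\tfrac l2R^2.\tag{2.2}$$
On the other hand, the three-point inequality for the projection and (1.2) give
$$2\eta_i\big(f(y_i)-f(u)\big)\le(1+l\eta_i)\|y_{i-1}-u\|^2-\|y_i-u\|^2.$$
Multiply this by $w_i=\prod_{j\le i}(1+l\eta_j)^{-1}\in[e^{-lS},1]$, sum over $i$, and insert (2.2). Note that $2\sum_{i<j}\eta_i\eta_j\ge S^2-S/L$ and $w_n\ge1-lS$. Therefore
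$$e^{-lS}\mu^2S^2\Big(1-\frac1{LS}\Big)\le\|y_0-u\|^2+2S\,r(u)R-(1-2lS)R^2\le\|y_0-u\|^2+\frac{S^2r(u)^2}{1-2lS}.$$
The claim follows from $1/(1-z)\le e^{2z}$ on $[0,1/2]$. ∎

For $\rho\in[l,L]$ with $\rho>0$, let $\hat x$ be the unique minimizer in
$$\Phi(x)=\min_{u\in X}\{f(u)+\rho\|u-x\|^2\},$$
and put $\delta_a=\rho^2\,\mathbb E\|x_a-\hat x_a\|^2$. The third estimate adapts the Moreau envelope argument of [7].

**Lemma 3.** *If steps $a+1,\dots,t$ are short, then*
$$\sum_{a<i\le t}\rho\,\eta_i\,\delta_{i-1}\le\rho^2D^2+\rho^2\sum_{a<i\le t}v_i.$$

*Proof.* Write $x=x_{i-1}$. We have $2\rho(x-\hat x)\in\nabla f(\hat x)+N_X(\hat x)$. By Lemma 1(a) and (b),
$$\mathbb E\big[\|x_i-\hat x\|^2\mid x\big]\le\|(I-\eta_i(H+2\rho I))(x-\hat x)\|^2+v_i\le(1-\rho\eta_i)\|x-\hat x\|^2+v_i,$$
because $\rho I\preceq H+2\rho I\preceq3LI$. Since $\Phi(x_i)\le f(\hat x)+\rho\|x_i-\hat x\|^2$, it follows that
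$$\mathbb E\Phi(x_i)\le\mathbb E\Phi(x_{i-1})-\eta_i\delta_{i-1}+\rho v_i.$$
Sum over $i$ and use $f^*\le\Phi\le f^*+\rho D^2$. ∎

### 2.2 Checkpoints and effective curvature

Define the effective curvature at a delay $d\ge0$ by
$$\kappa_\rho(d)=\max\{\rho,\min\{L,1/d\}\}.$$
The following proposition turns a small value of $\delta_a$ into a small projected gradient at a later iterate.

**Proposition 1.** *Suppose that steps $a+1,\dots,t$ are short and $\frac1{8\rho}\le s_t-s_a\le\frac2\rho$. Then*
$$\mathbb E\|g(x_t)\|^2\lesssim\delta_a+\sum_{a<i\le t}\kappa_\rho(s_t-s_i)^2\,v_i.$$

*Proof.* Put $\theta_0=0$ and $\theta_j=4^j/L$ for $j\ge1$. Let $n\ge0$ be the largest index with $\theta_n\le1/(8\rho)$, so that $L4^{-n}<32\rho$. For $j\le n$, let $a_j$ be the largest index with $s_t-s_{a_j}\ge\theta_j$. Then $a\le a_n<\dots<a_0=t$.

For $1\le j\le n$, block $j$ consists of the steps in $(a_j,a_{j-1}]$. Its duration $S_j$ lies in $[\theta_j/2,2\theta_j]$. Hence Lemma 2 applies to every block, and
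$$\sum_{j=1}^n\Big(7lS_j+\frac2{LS_j}\Big)\le\frac73+\frac43.\tag{2.3}$$

Let $u_n=\hat x_a$. For $1\le j\le n$, let $u_{j-1}$ be the result of running block $j$ from $x_{a_j}$ with exact gradients. Put $e_j=\mathbb E\|x_{a_j}-u_j\|^2$. Apply Lemma 2 to block $j$ with $u=u_j$, successively for $j=n,\dots,1$. Then apply Lemma 1(c) to $x_t$ and $u_0$. By (2.3),
$$\mathbb E\|g(x_t)\|^2\lesssim\mathbb E\,r(\hat x_a)^2+\sum_{j=0}^n(L4^{-j})^2e_j.\tag{2.4}$$
The first term is at most $4\delta_a$, since $r(\hat x_a)\le2\rho\|x_a-\hat x_a\|$.

For $j<n$, Lemma 1(d) bounds $e_j$ by a constant times the sum of $v_i$ over block $j+1$. Each step of that block has $s_t-s_i<\theta_{j+1}$, so $L4^{-j}\le4\kappa_\rho(s_t-s_i)$.

For $j=n$, let $y_i$ be the exact run from $x_a$. Lemma 1(c) gives
$$\|y_i-\hat x_a\|\le(1+l\eta_i)\|y_{i-1}-\hat x_a\|+\eta_i\,r(\hat x_a),$$
and hence $\|y_{a_n}-\hat x_a\|\lesssim\|x_a-\hat x_a\|$. By Lemma 1(d),
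$$(L4^{-n})^2e_n\lesssim\delta_a+\rho^2\sum_{a<i\le a_n}v_i.$$
Substituting these bounds into (2.4) and using $\kappa_\rho\ge\rho$ completes the proof. ∎

A *frame* consists of a positive number $\rho\in[l,L]$ and *checkpoints* $0\le t_0<t_1<\dots<t_M\le k$, with $M\ge1$ and $s_{t_m}-s_{t_{m-1}}\ge1/\rho$ for all $m$. Its *cost* is
$$\frac1M\Big[\rho^2D^2+\sum_{m=1}^M\ \sum_{t_{m-1}<i\le t_m}\kappa_\rho(s_{t_m}-s_i)^2\,\frac{\eta_i^2\sigma^2}{b_i}\Big].\tag{2.5}$$

**Theorem 1.** *Fix a frame, and suppose that the steps in $(t_0,t_M]$ are short. The other steps may be arbitrary. Then $\frac1M\sum_{m=1}^M\mathbb E\|g(x_{t_m})\|^2$ is at most an absolute constant times the cost (2.5).*

*Proof.* Fix $m$, and consider the steps $i\in(t_{m-1},t_m]$ with $\frac1{8\rho}\le s_{t_m}-s_{i-1}\le\frac2\rho$. Their intervals $[s_{i-1},s_i)$ cover $[s_{t_m}-\frac1\rho,\,s_{t_m}-\frac1{8\rho}]$, so their weights $\rho\eta_i$ sum to at least $7/8$. One of these steps therefore satisfies
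$$\delta_{i-1}\le\frac87\sum_{t_{m-1}<j\le t_m}\rho\,\eta_j\,\delta_{j-1}.$$
Apply Proposition 1 with $a=i-1$ and $t=t_m$, sum over $m$, and use Lemma 3. ∎

In (2.5), the full curvature $L$ multiplies only the noise of the last $1/L$ units of time before a checkpoint. A schedule can therefore be noisy most of the time, provided that it often becomes quiet.

**Remark 1.** Compactness was used only in the last line of the proof of Lemma 3. If $t_0=0$, then $X$ may be any closed convex set on which $f$ is bounded below, and $\rho^2D^2$ may be replaced by $\rho\Delta$. If a minimizer $x^*$ exists, it may also be replaced by $\rho^2\|x_0-x^*\|^2$.

## 3 A matching lower bound

Fix a short schedule. We build an instance on which all of its iterates have large projected gradients. Subsection 3.1 describes the building blocks, and Subsection 3.2 fits them to the schedule.

Three devices come from Drori and Shamir [8]: putting noise in fresh coordinates, letting noise raise the objective, and timing a descent by its starting point. We combine them with many curvature scales and with a rule for storing noise until it is needed. We often use that $(1-z)^2\ge e^{-3z}$ on $[0,1/3]$.

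### 3.1 Pulses

A *pulse* has a birth index $i\in\{0,\dots,k\}$, a size $q\ge0$, a phase $\theta\in(0,\pi)$, and a profile
$$\psi(z)=\tfrac\lambda2z^2\quad(0<\lambda\le L)\qquad\text{or}\qquad\psi(z)=l(1-\cos z).$$
Its path is given by $z_t=0$ for $t<i$, $z_i=\theta$, and $z_t=z_{t-1}-\eta_t\psi'(z_{t-1})$ for $t>i$. Pulses of size zero are discarded.

**Lemma 4.** *Suppose that a finite family of pulses satisfies*
$$\sum_{\text{born at }i}q\,\theta^2\le v_i\quad(1\le i\le k),\qquad\sum_{\text{all pulses}}q\,z_t^2\le D^2/8\quad(0\le t\le k).\tag{3.1}$$
*Then there is an instance on which, with probability at least $1/2$,*
$$\|g(x_t)\|^2\ge\sum_{\text{all pulses}}q\,\psi'(z_t)^2\qquad\text{for all }0\le t\le k.$$

*Proof.* Let $X$ be the ball of radius $D/2$ about the origin. The objective is a sum of functions of single coordinates, of three kinds.

- A clock coordinate $u$ has objective $Lu^2/2$ and starts at $u_0=D/4$. Its noiseless iterates $u_t$ are positive and strictly decreasing.
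- A pulse born at $0$ has one coordinate, with objective $a^2\psi(w/a)$ for $a=\sqrt q$. It starts at $a\theta$.
- A pulse born at $i\ge1$ has $n$ coordinates, each with objective $a^2\psi(w/a)$ for $a=\sqrt{q/b_i}$. They start at $0$.

All second derivatives lie in $[-l,L]$, so (1.2) holds.

Each oracle call draws a uniform index in $\{1,\dots,n\}$ and an independent uniform sign. If the clock equals $u_{i-1}$, the oracle returns $\nabla f(x)$ with $\pm b_ia\theta/\eta_i$ added in the indexed coordinate of every pulse born at $i$. At all other clock values it returns $\nabla f(x)$. The noise has mean zero, and by (3.1) its squared norm is at most $b_iv_i/\eta_i^2=\sigma^2$.

For large $n$, with probability at least $1/2$, no batch contains a repeated index. On this event, step $i$ moves exactly $b_i$ coordinates of each pulse born at $i$ to $\pm a\theta$. They then follow $\pm az_t$. By induction, each pulse contributes $qz_t^2$ to $\|x_t\|^2$ and $q\psi'(z_t)^2$ to $\|\nabla f(x_t)\|^2$, and (3.1) shows that the projection is never active.

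An exact step of length $1/L$ from $x_t$ increases the absolute value of no coordinate. Hence $g(x_t)=\nabla f(x_t)$. ∎

### 3.2 The worst case of a schedule

Fix $0<\epsilon\le LD$. Put $\rho=\max\{l,\epsilon/D\}$ and $J=\lfloor\log_2(L/\rho)\rfloor$. We say that the schedule *fails at level $\epsilon$* if, on some instance,
$$\mathbb P\Big(\min_{0\le t\le k}\|g(x_t)\|\ge\epsilon/500\Big)\ge\frac12.$$

Define the window $W_t(d)=\{1\le i\le t:s_t-s_i<d\}$. If $s_t\ge d$, its steps have total duration at least $d$. An index $t$ is *quiet* if
$$s_t\ge\frac1\rho,\qquad\sum_{i\in W_t(1/\rho)}\kappa_\rho(s_t-s_i)^2v_i\le(J+1)\epsilon^2,\qquad L^2\sum_{i\in W_t(1/L)}v_i\le\epsilon^2.\tag{3.2}$$
We select *targets* greedily. The first target is the first quiet index. Each further target is the first quiet index that comes at least $1/\rho$ units of time after the previous target.

**Proposition 2.** *The schedule fails at level $\epsilon$ if there are no targets. It also fails at level $\epsilon$ if $\rho=l$ and*
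$$\frac{\epsilon^2}{l^2}\,\#\{\text{targets in }(a,a']\}\le2D^2+\sum_{a<i\le a'}v_i\qquad\text{for all }0\le a<a'\le k.\tag{3.3}$$

*Proof.* Quadratic pulses will handle the indices that are not quiet, and cosine pulses will handle the quiet ones.

*Step 1: indices that are not quiet.* Let $\lambda_j=L2^{-j}$ for $0\le j\le J$, so that $\rho\le\lambda_J<2\rho$. Let $\omega_0=\frac12$ and $\omega_j=\frac1{2(J+1)}$ for $j\ge1$. Define
$$A_{j,0}=\epsilon^2,\qquad A_{j,t}=\min\big\{\epsilon^2,\ (1-\eta_t\lambda_j)^2A_{j,t-1}+\omega_j\lambda_j^2v_t\big\}.$$
For each $j$, create pulses with profile $\lambda_jz^2/2$ and phase $1$. The one born at $0$ has size $\epsilon^2/\lambda_j^2$. The one born at $t\ge1$ has size
$$\lambda_j^{-2}\big(A_{j,t}-(1-\eta_t\lambda_j)^2A_{j,t-1}\big)\in[0,\omega_jv_t].$$
These pulses contribute at most $v_i$ to the first sum in (3.1), and at most $\sum_j\epsilon^2/\lambda_j^2\le\frac43D^2$ to the second. Their squared gradient at index $t$ is $\sum_jA_{j,t}$.

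Suppose that $s_t\le2/\lambda_j$, or that $A_{j,i}=\epsilon^2$ for some $i\in W_t(2/\lambda_j)$. Then $A_{j,t}\ge e^{-6}\epsilon^2$. Taking $j=J$, this covers all $t$ with $s_t<1/\rho$. If neither event occurs for any $j$, unrolling the recursion gives
$$\sum_jA_{j,t}\ge e^{-6}\sum_j\omega_j\lambda_j^2\sum_{i\in W_t(2/\lambda_j)}v_i.$$
For a delay $d<1/\rho$, the least $j$ with $d<2/\lambda_j$ satisfies $j\le J$ and $\lambda_j\ge\kappa_\rho(d)$. So the right side is at least $e^{-6}\epsilon^2/2$ if the second condition in (3.2) fails. The term $j=0$ gives the same bound if the third condition fails. Thus the squared gradient is at least $e^{-6}\epsilon^2/2$ at every index that is not quiet.

*Step 2: assigning noise to targets.* Steps 2 and 3 are needed only if targets exist. In that case $\rho=l$ and $\beta:=\epsilon^2/l^2\le D^2$.

Go through the indices $t=k,\dots,1$. If $t$ is a target, add a demand $\beta$ for it. Then serve as much outstanding demand as possible, up to the amount $v_t$. Serve all remaining demand at index $0$. The outstanding demand obeys
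$$B_k=0,\qquad B_{t-1}=\big(B_t+\beta\,\mathbf 1\{t\text{ is a target}\}-v_t\big)_+.$$
Consequently, by (3.3),
$$B_a=\max_{a'\ge a}\Big(\beta\,\#\{\text{targets in }(a,a']\}-\sum_{a<i\le a'}v_i\Big)\le2D^2.$$

Whenever an amount $q$ is served at index $i$ for a target $t'\ge i$, create a cosine pulse of size $q$ born at $i$. Choose its phase so that $z_{t'}=\pi/2$. This is possible because each map $z\mapsto z-\eta_tl\sin z$ is an increasing bijection of $[0,\pi]$.

*Step 3: quiet indices.* On $[0,\pi/2]$ we have $2z/\pi\le\sin z\le z$. For $t\ge t'$, the pulses of target $t'$ therefore satisfy
$$e^{-3l(s_t-s_{t'})}\le(2z_t/\pi)^2\le e^{-l(s_t-s_{t'})}.\tag{3.4}$$
Every quiet $t$ has a target $t'$ with $0\le s_t-s_{t'}<1/l$. The pulses of that target have total size $\beta$. So their squared gradient at $t$ is at least $\beta l^2e^{-3}=e^{-3}\epsilon^2$.

The cosine pulses contribute at most $\pi^2v_i$ to the first sum in (3.1). For the second sum, fix $t$. The pulses born by index $t$ whose targets come after $t$ have total size $B_t$, so they contribute at most $2\pi^2D^2$. Since targets are $1/l$ apart in time, (3.4) shows that the pulses with targets $t'\le t$ contribute at most $\frac{\pi^2}4\beta\sum_{j\ge0}e^{-j}\le4D^2$.

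Altogether, the two sums in (3.1) are at most $11v_i$ and $26D^2$. Divide all sizes by $208$ and apply Lemma 4. Since $e^{-6}/416>500^{-2}$, the schedule fails at level $\epsilon$. ∎

We can now state the main result.

**Theorem 2.** *For a short schedule, let $\mathcal E$ be the smaller of $L^2D^2$ and the infimum of the cost (2.5) over all frames. Let $\Lambda=1+\log_2\min\{L/l,\,k\}$. Then*
$$\frac{\mathcal E}{\Lambda}\ \lesssim\ \sup_{\text{instances}}\ \mathbb E\min_{0\le t\le k}\|g(x_t)\|^2\ \lesssim\ \mathcal E.$$

*Proof.* The upper bound follows from Theorem 1 and $\|g\|\le LD$.

For the lower bound, take $\epsilon^2=\mathcal E/(4\Lambda)$. The parameter of any frame is at least $M/s_k$, so $\mathcal E\ge L^2D^2/k^2$. With $\rho=\max\{l,\epsilon/D\}$, this gives $L/\rho\le2\sqrt\Lambda\min\{L/l,k\}$. Hence $J+2\le\Lambda+2+\frac12\log_2\Lambda<4\Lambda$, that is,
$$\mathcal E>(J+2)\epsilon^2.\tag{3.5}$$
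We verify the hypothesis of Proposition 2.

Suppose first that $\rho=\epsilon/D$, and that some $t$ is quiet. Let $t_0$ be the largest index with $s_t-s_{t_0}\ge1/\rho$. By (3.2), the frame $(\rho;t_0,t)$ costs at most $\epsilon^2+(J+1)\epsilon^2$. This contradicts (3.5), so there are no targets.

Suppose next that $\rho=l$, and that $(a,a']$ contains $M+1$ targets. If $M\ge1$, they are the checkpoints of a frame with parameter $l$. Since $\kappa_l(d)=l$ for $d\ge1/l$, (3.2) gives
$$M\mathcal E\le l^2D^2+l^2\sum_{a<i\le a'}v_i+M(J+1)\epsilon^2.$$
By (3.5), $M\epsilon^2/l^2\le D^2+\sum_{a<i\le a'}v_i$. This also holds for $M=0$. Adding $\epsilon^2/l^2\le D^2$ yields (3.3). ∎

The upper bound is achieved by returning a uniformly random checkpoint. Theorem 2 thus shows that, in the worst case, selecting the best iterate in hindsight gains at most a logarithmic factor over this rule.

## 4 Monotone schedules and warm restarts

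We now apply these results to specific families. Using Proposition 2 directly avoids the logarithmic loss in Theorem 2. We keep the notation $\rho$ and $J$ of Subsection 3.2.

### 4.1 Monotone schedules

A schedule is *monotone* if $\eta_t/b_t$ is nonincreasing. This includes every combination of nonincreasing stepsizes and nondecreasing batch sizes.

**Theorem 3.** *Let $0<\epsilon\le lD$. Every short monotone schedule with*
$$N\le\frac{LlD^2}{\epsilon^2}\max\Big\{1,\frac{\sigma^2}{\epsilon^2}\Big\}$$
*fails at level $\epsilon$.*

*Proof.* Here $\rho=l$. By Proposition 2, we may assume that there is a first target $t$. Monotonicity and the last condition in (3.2) give
$$\epsilon^2\ge L^2\sigma^2\,\frac{\eta_t}{b_t}\sum_{i\in W_t(1/L)}\eta_i\ge L\sigma^2\,\frac{\eta_t}{b_t}.$$
So every later step has $\eta_i\le(b_i/L)\min\{1,\epsilon^2/\sigma^2\}$, and hence $s_k-s_t\le lD^2/\epsilon^2$. There are then at most $1+l^2D^2/\epsilon^2\le2l^2D^2/\epsilon^2$ targets, and (3.3) holds. ∎

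Applying the theorem with $(L/3,l/3)$ in place of $(L,l)$ extends it, with other constants, to stepsizes up to $1/L$. This range includes the schedule behind (1.4). In the nonconvex regime, the bound of Lan, Li and Xu is therefore optimal among monotone schedules.

### 4.2 Warm restarts

A *shape of order $p\ge0$* is a function $h$ on $(0,1]$ with $z^p\le h(z)\le3z^p$. The associated cyclic schedule has $b_t=1$ and repeats the stepsizes
$$\eta\,h(T/T),\ \ \eta\,h((T-1)/T),\ \dots,\ \eta\,h(1/T).$$
We call $m$ the *label* of the step $\eta h(m/T)$. Linear decay has order $1$. Cosine decay is $h(z)=\sin^2(\pi z/2)$ and has order $2$.

A *geometric cycle* has $b_t=1$ and stages $j=0,\dots,J$. Stage $j$ consists of $n_j=n+\lceil3L2^{-j}/\rho\rceil$ equal steps of total duration $2^{-j}/\rho$. These steps are short.

We say that a cyclic schedule *succeeds* if the last iterate of a uniformly random cycle satisfies $\mathbb E\|g\|^2\le\epsilon^2$.

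**Theorem 4.** *Let $0<\epsilon\le LD$, and let $\mathcal N$ be as in (1.5).*

*(a) Fix a shape of order $p$ and put $Q=(L/\rho)^{1/(p+1)}$. For suitable $\eta$ and $T$, the cyclic schedule is short and succeeds with $\mathcal O(\mathcal N(Q))$ samples. Every short cyclic schedule of this shape with $N\le c\,\mathcal N(Q)$ fails at level $\epsilon$. Here the constants depend only on $p$.*

*(b) For suitable $n$, repeated geometric cycles succeed with $\mathcal O(\mathcal N((J+1)^2))$ samples. Every short schedule with $N\le c\,\mathcal N(J+1)$ fails at level $\epsilon$.*

*Proof.* *Upper bounds.* Use $M=\lceil C\rho^2D^2/\epsilon^2\rceil$ cycles, with $t_0=0$ and the ends of the cycles as checkpoints. By Theorem 1, it suffices that each cycle last at least $1/\rho$ and satisfy
$$\sigma^2\sum_i(\kappa_i\eta_i)^2\le c\,\epsilon^2,\tag{4.1}$$
where $\kappa_i$ is the effective curvature of step $i$ in (2.5).

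For (a), take $T\ge9(p+1)L/\rho$ and $\eta=(p+1)/(\rho T)$. The steps are short, and a cycle lasts at least $1/\rho$. The step with label $m$ has size $\mathcal O(m^p/(\rho T^{p+1}))$. The time left in its cycle after it is at least $(m-1)^{p+1}/(\rho T^{p+1})$.

Put $m_0=T/Q\in[1,T]$. Use $\kappa_\rho\le L$ for $m\le m_0$, and $\kappa_\rho(d)\le\rho+1/d$ for $m>m_0$. This gives $\kappa_i\eta_i=\mathcal O(1/\max\{m,m_0\})$. So the sum in (4.1) is $\mathcal O(Q/T)$, and a period $T=\mathcal O(L/\rho+Q\sigma^2/\epsilon^2)$ suffices.

For (b), every step of stage $j$ has $\kappa_i\le2^{j+1}\rho$. For $j<J$ this holds because stage $j+1$ is still to come, and for $j=J$ because $L\le2^{J+1}\rho$. So the sum in (4.1) is at most $4(J+1)/n$. With $n=\lceil C(J+1)\sigma^2/\epsilon^2\rceil$, a cycle has $\mathcal O(L/\rho+(J+1)^2\sigma^2/\epsilon^2)$ steps.

*Lower bounds.* The windows $W_t(1/\rho)$ of distinct targets are disjoint. Suppose that each uses at least $n_*$ samples and that $N<n_*\rho^2D^2/\epsilon^2$. Then there are fewer than $\rho^2D^2/\epsilon^2$ targets. If $\rho=\epsilon/D$ there are none, and if $\rho=l$ then (3.3) holds. In both cases the schedule fails.

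It remains to bound $n_*$ from below. Fix a target $t$. Its window has at least $L/\rho$ steps, which accounts for the first term of $\mathcal N$.

For (b), put $\kappa_i=\kappa_\rho(s_t-s_i)$, and let sums run over $W_t(1/\rho)$. Since $\kappa_\rho$ is nonincreasing,
$$\sum\kappa_i\eta_i\ge\int_0^{1/\rho}\kappa_\rho(z)\,dz=1+\ln(L/\rho)\gtrsim J+1.$$
By the Cauchy–Schwarz inequality and (3.2),
$$\sum b_i\ge\frac{\sigma^2(\sum\kappa_i\eta_i)^2}{\sum\kappa_i^2v_i}\gtrsim\frac{(J+1)\sigma^2}{\epsilon^2}.$$

For (a), let $S(n)=s_t-s_{t-n}$, and let $m$ be the label of step $t$. Put
$$a_j=\min\{j,T\}^p+(m+j-1)^p\,\mathbf 1\{m+j-1\le T\}.$$
Step $t-j+1$ has label $m+j-1$ if this number is at most $T$. Otherwise its label is at most $\min\{j,T\}$. Moreover, any $n$ consecutive steps last $\Omega(\eta T^{-p}\,n\min\{n,T\}^p)$ units of time. Hence
$$S(n)=\Theta\Big(\eta T^{-p}\sum_{j\le n}a_j\Big).$$
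Since $a_j/j^p$ is nonincreasing, so is $\sum_{j\le n}a_j\big/\sum_{j\le n}j^p$. It follows that $S(n_2)/S(n_1)=\mathcal O((n_2/n_1)^{p+1})$ whenever $n_1\le n_2\le t$.

Take $n_1=|W_t(1/L)|$ and $n_2=|W_t(1/\rho)|$. Then $1/L\le S(n_1)\le2/L$ and $S(n_2)\ge1/\rho$, so $n_2=\Omega(Qn_1)$. Finally, (3.2) and the Cauchy–Schwarz inequality give $\epsilon^2\ge L^2\sigma^2S(n_1)^2/n_1\ge\sigma^2/n_1$. Therefore $n_2=\Omega(Q\sigma^2/\epsilon^2)$. ∎

For example, let $L=D=\sigma=1$ and $l=\sqrt\epsilon$. The best monotone schedule needs $\Theta(\epsilon^{-7/2})$ samples, cosine restarts need $\Theta(\epsilon^{-19/6})$, and geometric restarts need $\widetilde\Theta(\epsilon^{-3})$.

Geometric restarts are also competitive with arbitrary algorithms. By Remark 1, on $X=\mathbb R^n$ and for $\epsilon^2\le l\Delta$, they use
$$\mathcal O\Big(\frac{L\Delta}{\epsilon^2}+\frac{l\Delta\sigma^2}{\epsilon^4}\log^2\frac{2L}{l}\Big)$$
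samples. By [4, Theorem 3], if $\epsilon^2\le c\,l\Delta$, then every algorithm needs $\Omega(l\Delta\sigma^2/\epsilon^4)$ samples in high dimension, already for functions with an $l$-Lipschitz gradient. So the noise term is optimal up to the logarithms.

**Remark 2.** If $l$ is known, randomization is another way around Theorem 3. Take single-sample steps of size $\eta=\min\{1/(3L),\epsilon^2/(\rho\sigma^2)\}$. Stop after $a$ steps, where $a$ is uniform on $\{0,\dots,\lceil\rho D^2/(\eta\epsilon^2)\rceil-1\}$, and then run one geometric cycle. By Lemma 3, $\delta_a\le2\epsilon^2$ on average. Proposition 1 then gives $\mathbb E\|g\|^2\lesssim\epsilon^2$ at the last iterate. The next section shows that randomization no longer suffices when $l$ is unknown.

## 5 Schedules that do not know the curvature

A unified method in the sense of [15] should work well without being told whether the problem is convex. Subsection 5.1 shows that restarts achieve this. Subsection 5.2 shows that monotone schedules cannot.

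### 5.1 One schedule for all problems

Fix any $L_0>0$. For $a\in\mathbb Z$, $n\ge1$ and $J\ge0$, let $\mathcal C(a,n,J)$ be the cycle with stages $j=0,\dots,J$, in which stage $j$ has $n$ single-sample steps of size $2^{a-j}/L_0$.

> **Algorithm 2** (SPG with universal restarts). **Input:** $x_0\in X$ and $L_0>0$.
>
> **For** rounds $q=1,2,\dots$, and for all $a\in\mathbb Z$, $n\in\{1,2,4,\dots,2^q\}$ and $0\le J\le q$: continue SPG from the current iterate for $\lfloor2^q/(1+|a|)^2\rfloor$ steps, repeating the cycle $\mathcal C(a,n,J)$.

**Theorem 5.** *On every instance and for every $0<\epsilon\le LD$, Algorithm 2 satisfies $\min_{t\le N}\mathbb E\|g(x_t)\|^2\le\epsilon^2$ with*
$$N=\widetilde{\mathcal O}\Big(\frac{LD}{\epsilon}+\frac{LlD^2}{\epsilon^2}+\frac{\sigma^2}{\epsilon^2}+\frac{l^2D^2\sigma^2}{\epsilon^4}\Big).$$
*The hidden factors are polynomial in $\log(2\mathcal N(1))$ and $|\log(L/L_0)|$.*

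*Proof.* Let $\rho=\max\{l,\epsilon/D\}$ and $J=\lfloor\log_2(L/\rho)\rfloor$. Let $n$ be the least power of two with $n\ge6L/\rho+C(J+1)\sigma^2/\epsilon^2$. Choose $a$ with $1/\rho\le n2^a/L_0<2/\rho$. Then $|a|\le\log_2n+|\log_2(L/L_0)|$.

The cycle $\mathcal C(a,n,J)$ is short and lasts at least $1/\rho$. As in the proof of Theorem 4(b), each of its steps has $\kappa_i\eta_i\le4/n$, so (4.1) holds. Theorem 1 allows arbitrary earlier steps. It is therefore enough to run $M=\lceil C\rho^2D^2/\epsilon^2\rceil$ consecutive copies of this cycle.

This happens in the first round with $2^q\ge(1+|a|)^2Mn(J+1)$. Rounds $1,\dots,q$ take $\mathcal O(q^22^q)$ steps in total, and $Mn(J+1)\lesssim(J+1)^2\mathcal N(1)$. ∎

### 5.2 Random monotone schedules are not unified

In the noise-dominated regime, Theorem 5 gives $\|g\|^2\approx\sigma^2/N$ on convex problems and $\|g\|^4\approx l^2D^2\sigma^2/N$ on weakly convex ones. We now show that, for a monotone schedule, the losses relative to these two rates have a product of order at least $L/l$.

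**Theorem 6.** *Let $0<l\le L$, $1\le K\le L/l$, and*
$$N\ge C\,\frac{L^2\sigma^2}{l^4D^2}\log^2\frac{2L}{l}$$
*for a sufficiently large $C$. Consider any random short monotone schedule that is independent of the samples and uses at most $N$ of them. Then at least one of the following holds.*

*(a) On some convex quadratic instance, $\min_t\|g(x_t)\|^2\ge c\,K\sigma^2/N$ with probability at least $1/3$.*

*(b) On some quadratic instance with lower curvature $l$, $\min_t\|g(x_t)\|^4\ge c\,LlD^2\sigma^2/(KN)$ with probability at least $1/3$.*

*Proof.* Put $\tau_t=\sigma^2\eta_t/b_t$. This sequence is nonincreasing. For any $\tau'>0$, the steps with $\tau_t\le\tau'$ have total duration at most $N\tau'/\sigma^2$. Define
$$\epsilon^4=\frac{LlD^2\sigma^2}{KN},\qquad\tau=\frac{\epsilon^2}L,\qquad S=\frac{N\tau}{\sigma^2}.$$
Then $KS=lD^2/\epsilon^2$, and the assumption on $N$ gives $lS\ge8+2\ln(2L/l)$.

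The schedule passes through a hot phase ($\tau_t>K\tau$), a middle phase ($\tau\le\tau_t\le K\tau$) and a cold phase ($\tau_t<\tau$). Any of them may be empty. The cold phase lasts at most $S$. Let $U$ be the random duration of the middle phase.

Both instances are products of *blocks*. A block is a ball of radius $R$ about the origin in $\operatorname{span}\{e_0,\dots,e_n\}$, with objective $\frac\lambda2\|w\|^2$ and a starting point on the $e_0$ axis. Each oracle call draws a uniform index $j\in\{1,\dots,n\}$ and a uniform sign. It adds $\pm\sigma\sqrt\omega\,e_j$ to the gradient of each block, where the shares $\omega$ sum to at most one.

For large $n$, all drawn indices are distinct with probability at least $5/6$. We work on this event. The noise is then orthogonal to the current iterate, so each block obeys
$$\|w_t\|^2=\min\big\{R^2,\ (1-\eta_t\lambda)^2\|w_{t-1}\|^2+\omega\,\eta_t\tau_t\big\}.\tag{5.1}$$
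The block's component of $g$ equals $\lambda w$ if $0<\lambda\le L$. The same holds if $\lambda=-l$ and $\|w\|\le R/2$.

*Case 1: $\mathbb P(U\le S)\ge1/2$.* Use one block, started on its boundary, with
$$\lambda=1/S\le L,\qquad\omega=1,\qquad R^2=K\tau S/4=lD^2/(4L).$$
In the hot phase $\tau_t\ge2\lambda R^2$, so (5.1) keeps the iterate on the boundary. If $U\le S$, the remaining time is at most $2S$. Every iterate then satisfies $\|g\|^2\ge e^{-6}\lambda^2R^2=e^{-6}K\sigma^2/(4N)$. This proves (a).

*Case 2: $\mathbb P(U>S)>1/2$.* Use a sensor block $z$, started on its boundary, with $\lambda=L$, $\omega=1/2$ and squared radius $R_0^2=K\tau/L$. Call step $t$ *active* if $\|z_{t-1}\|<R_0$. The recursion (5.1) gives three facts.

- While $\tau_t\ge4K\tau$, the sensor stays on its boundary. So every active step has $\tau_t<4K\tau$.
- If $\tau_t\le K\tau$, then $\|z_t\|<R_0$. So all steps of the middle phase, except possibly the first, are active.
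- By induction, $\|z_t\|^2\ge\tau/(4L)$ until the end of the middle phase. So $\|g(x_t)\|\ge\epsilon/2$ until then.

Add $M=\lfloor7lKS\rfloor$ blocks $w^1,\dots,w^M$, started at zero, with $\lambda=-l$ and radius $R_1=\epsilon/(8l)$. Block $m$ has share $4^{-m}$ at query points with $\|z\|<R_0$, and share zero elsewhere. The squared diameter of the product is
$$4MR_1^2+4R_0^2\le\frac7{16}D^2+\frac{4D^2}{lS}\le D^2.$$
By (5.1), $\|w^m_t\|^2=\min\{R_1^2,4^{-m}B_t\}$, where $B_t$ is the nondecreasing sequence
$$B_0=0,\qquad B_t=(1+l\eta_t)^2B_{t-1}+\eta_t\tau_t\,\mathbf 1\{t\text{ is active}\}.$$

The steps with $\tau_t<4K\tau$ last at most $4KS$. Each multiplies $B_t+4K\tau/l$ by at most $(1+l\eta_t)^2$. Since $K\tau\le\epsilon^2/l$ and $lKS\ge8$, we obtain for all $t$
$$B_t\le\frac{4\epsilon^2}{l^2}\,e^{8lKS}\le4^{M-1}R_1^2.$$
On the other hand, each active step of the middle phase multiplies $B_t+\tau/l$ by at least $1+l\eta_t\ge e^{l\eta_t/2}$. If $U>S$, then throughout the cold phase
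$$B_t\ge\frac\tau l\big(e^{(lS-1)/2}-1\big)\ge\frac{\epsilon^2}{l^2}\ge R_1^2.$$
So at every cold index, some $m\in\{1,\dots,M\}$ has $R_1^2/16\le4^{-m}B_t\le R_1^2/4$. That block gives $\|g(x_t)\|\ge lR_1/4=\epsilon/32$. This proves (b). ∎

With $K=\sqrt{L/l}$, every monotone schedule loses a factor of order $\sqrt{L/l}$ in samples on one of the two classes. For instance, if $L=D=\sigma=1$ and $l=N^{-1/5}$, this loss is $\Omega(N^{1/10})$, while Algorithm 2 loses only logarithms. Fast cooling freezes in the error of a convex problem. Slow cooling gives a nonconvex problem time to begin a long descent, which the remaining small steps cannot finish.

## 6 Concluding remarks

We have determined the worst-case error of SPG for every short predetermined schedule and every lower curvature, up to one logarithmic factor. In the nonconvex regime, the bound (1.4) is tight for monotone schedules. Warm restarts, including the cosine schedule of [17], improve it by a power of $L/l$. Among short schedules that ignore the oracle's answers, nonmonotonicity is necessary for near-optimality when the lower curvature is unknown.

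Several questions remain. We have not removed the logarithmic gaps in Theorems 2 and 4(b). Theorem 5 guarantees a good iterate but does not identify it. Our lower bounds use high dimension, and they do not cover averaged outputs, momentum, or stepsizes that depend on the observations, such as the auto-conditioned rule of [15].
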